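# On the Error and the Optimal Number of Intervals of the OLP Estimator under a Finite Variance

Claude

*Autonomous unpublished manuscript*

*Abstract:* - The OLP method estimates $E(Y|X)$ by averaging $Y$ between $k-1$ sample percentiles of $X$. Lando and Ortobelli computed its mean squared error for Gaussian vectors with known percentiles. We use the sample percentiles and assume only $EY^2<\infty$. We show that the mean squared error equals the approximation error plus $(\sigma^2+o(1))k/n$ as $k\to\infty$, where $\sigma^2=E\,\mathrm{Var}(Y|X)$, and we characterize consistency. If $\sigma^2>0$ and $E(Y|X)$ is not constant, we also expand the realized error, in probability and simultaneously for all $k\le n/\log^2n$. It follows that Mallows' rule matches the best such $k$ up to a remainder $o_P(r_n)$, where $r_n$ is the rate given by the $L^2$ modulus of continuity of the regression function. No estimator improves this remainder for all distributions. For Gaussian vectors with $0<|\rho|<1$, the optimal $k$ has order $\sqrt{n/\log n}$, with an explicit constant which the rule attains.

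*Key-Words:* - Conditional Expectation, Sample Percentiles, Mean Squared Error, Mallows' Criterion, Maximal Inequality, Heavy Tails.

## 1 Introduction

This paper studies how accurately $E(Y|X)$ is estimated when $n$ observations are sorted by $X$, divided into $k$ groups of nearly equal size, and averaged within the groups. Lando and Ortobelli [1] call this the OLP method. Their main result is a formula for the mean squared error (MSE) when $(X,Y)$ is Gaussian with correlation $\rho$ and the percentiles of $X$ are known. For $0<|\rho|<1$ they deduce that the MSE vanishes if and only if $k\to\infty$ and $k/n\to0$. They expect this criterion to hold without normality, and they suggest taking $k\approx n^{|r|^{2/3}}$, where $r$ is the sample correlation.

The same estimator is known as the regressogram on statistically equivalent blocks, and as binscatter. On the one hand, there is a classical distribution-free theory of consistency for local averages and data-dependent partitions [2], [3], [4, Ch. 13]. The sufficiency half of the criterion belongs to that theory. On the other hand, Cattaneo, Crump, Farrell and Feng [5] obtain a sharp MSE expansion with sample percentiles, and a choice of $k$ of order $n^{1/3}$. They need a smooth regression function, a compactly supported regressor and bounded conditional moments. This excludes both the Gaussian and the Student's t models of [1].

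For the choice of $k$ we use the criterion of Mallows [6]. Its asymptotic optimality was proved for homoscedastic errors which are Gaussian [7] or have high moments [8]; recent work on the related averaging problem uses four moments [9]. For heteroscedastic regressograms, the closest results are those of Arlot [10], [11]. They concern non-random partitions, a polynomially decreasing bias, and data which are bounded or satisfy higher moment conditions. Risk bounds for conditionally Gaussian errors with a variance function in $L^p$, $p>1$, are given in [12].

Our only moment condition is $EY^2<\infty$. Thus the regression function may be any square integrable function, and the conditional variance any non-negative integrable one. In Section 3 we extend the MSE formula and the consistency criterion of [1] to all these distributions. In Section 4 we assume in addition that $E(Y|X)$ is neither constant nor equal to $Y$. Our main result, Proposition 5, gives a version of the formula for the realized error which is uniform over $k\le n/\log^2n$, together with an oracle inequality in probability with leading constant one. We are not aware of an earlier result of this kind under a finite variance alone. We then give a condition under which the ratio to the best possible error tends to one, and we show that the remainder cannot be improved in general. Finally, we find the exact constants in the Gaussian case. There the order $1/(k\log k)$ of the approximation error, for known dyadic percentiles, is due to Giles, Hefter, Mayer and Ritter [13].

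## 2 Problem Formulation

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)$. We assume $EY^2<\infty$ throughout. If $F_X$ is continuous, put $U=F_X(X)$. Otherwise we break ties at random, by putting $U=F_X(X-)+\zeta\{F_X(X)-F_X(X-)\}$ with an independent uniform $\zeta$ for each observation, including the one to be predicted. In both cases $U$ is uniform on $(0,1)$ and $E(Y|U)=E(Y|X)$. We write

$$g(u)=E(Y|U=u),\quad \varepsilon=Y-g(U),\quad v(u)=E(\varepsilon^2|U=u),\quad \sigma^2=E\varepsilon^2 .$$

The sample mean is denoted by $P_n$. The expectation over a new observation, with the sample held fixed, is denoted by $P$. For a function $\varphi$ of $U$ we set $\|\varphi\|^2=P\varphi^2$ and $\|\varphi\|_n^2=P_n\varphi^2$. The length of an interval $I$ is $|I|$. The positive constants $c,C$ may change from line to line, and never depend on $n$ or $k$.

### 2.1 The OLP Method

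For $1\le k\le n$, let $t_0=0$ and $t_k=1$, and for $0<j<k$ let $t_j$ be the order statistic $U_{(\lceil jn/k\rceil)}$. The cell $A_j=(t_{j-1},t_j]$ contains $n_j$ observations, where $|n_j-n/k|<1$ and $n_j\ge n/(2k)$.

For a variable $\xi=\xi(U,Y)$, let $M_k\xi$ be the step function equal on each cell to the sample average of $\xi$ in that cell. Let $H_k$ be the orthogonal projection of $L^2(0,1)$ onto the step functions on these cells. The OLP estimator is $\hat g_k=M_kY$. Its realized error, MSE and approximation error are

$$L(k)=\|\hat g_k-g\|^2,\qquad R(k)=EL(k),\qquad B(k)=\|g-H_kg\|^2 .$$

We write $b(k)$ for the approximation error with the true percentiles $t_j=j/k$. By orthogonality,

$$L(k)=B(k)+\|D_k+M_k\varepsilon\|^2,\qquad D_k=M_kg-H_kg. \tag{1}$$

### 2.2 The Modulus of Continuity

Define

$$\omega(\delta)^2=\sup_{0<t\le\delta}\int_0^{1-t}\{g(u+t)-g(u)\}^2du .$$

For every $g\in L^2(0,1)$ we have $\omega(\delta)\to0$ as $\delta\to0$. We use the equivalence of $\omega$ with the K-functional [14, Ch. 6, Th. 2.4]: for each $\delta\in(0,1]$ we can write

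$$g=f+h,\qquad \|h\|+\delta\|f'\|\le C\omega(\delta), \tag{2}$$

where $f$ is absolutely continuous and $C$ is absolute. In particular, $\omega(\delta)>0$ unless $g$ is constant. The squared oscillation of $f$ on a cell $A$ is at most $|A|\int_Af'^2$. Hence

$$B(k)\le2\|h\|^2+2\sum_j|A_j|^2\int_{A_j}f'^2 . \tag{3}$$

## 3 The Mean Squared Error

We begin with a non-random $k$. The next statement removes both the normality and the knowledge of the percentiles.

**Proposition 1.** *For all $1\le k\le n$,*

$$R(k)=EB(k)+(\sigma^2+e_{n,k})\frac kn ,$$

*where $EB(k)\le C\omega(1/k)^2$ and $|e_{n,k}|\le C\{\sigma^2+\omega(1/k)^2\}$, with $C$ absolute. Moreover, $\sup_{n\ge k}|e_{n,k}|\to0$ as $k\to\infty$.*

**Proof**

Let $A(u)$ be the cell containing $u$. We first show that

$$E|A(u)|^2\le Ck^{-2},\qquad E\big(|A(U_1)|^2\,\big|\,U_1=u\big)\le Ck^{-2}. \tag{4}$$

Put $m=\lceil n/k\rceil$, so that $m+2\le4n/k$. If $m\ge n-1$, then $k<4$ and (4) is trivial. Otherwise, note that if $|A(u)|>2x$, then one of the intervals $(u-x,u)$, $(u,u+x)$ lies in $[0,1]$ and contains at most $m$ of $U_2,\dots,U_n$. Each of these two events has probability at most $\Pr(\beta>x)$, where $\beta\sim\mathrm{Beta}(m+1,n-m-1)$. Since $E\beta^2\le16/k^2$, (4) follows.

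Take $\delta=1/k$ in (2). Then (3) and (4) give the bound on $EB(k)$. Conditioning on the $U_i$ in (1), we obtain

$$R(k)=EB(k)+E\|D_k\|^2+\frac kn\Theta(v),\qquad \Theta(v)=\frac nkE\sum_j\frac{|A_j|}{n_j^2}\sum_{U_i\in A_j}v(U_i).$$

The functional $\Theta$ is linear, and by (4)

$$|\Theta(v)|\le4k\,E\{|v(U_1)|\,|A(U_1)|\}\le C\int_0^1|v| . \tag{5}$$

Suppose that $v$ is continuous on $[0,1]$, and let $k\to\infty$ with $n\ge k$. By the Glivenko–Cantelli theorem,

$$E\max_j\max_{U_i\in A_j}|v(U_i)-v(j/k)|\to0 .$$

Replacing $v(U_i)$ by $v(j/k)$ changes $\Theta(v)$ by at most twice this quantity. Also, $E|A_j|=n_j/(n+1)$ for $j<k$, and $E|A_k|=(n_k+1)/(n+1)$. Thus $\Theta(v)=k^{-1}\sum_jv(j/k)+o(1)\to\int v$. By (5) and density, $\Theta(v)\to\sigma^2$ for every integrable $v$.

It remains to bound $E\|D_k\|^2$. Given the $t_j$, the observations in the interior of a cell are independent and uniform on it. So, for $\psi\in L^2$ with average $\psi_j$ on $A_j$,

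$$E\|M_k\psi-H_k\psi\|^2\le E\sum_j\frac1{n_j}\int_{A_j}(\psi-\psi_j)^2+E\sum_{j<k}\frac{|A_j|}{n_j^2}\{\psi(t_j)-\psi_j\}^2 .$$

For $\psi=h$, the right side is at most $C(k/n)\{\|h\|^2+\Theta(h^2)\}\le C(k/n)\|h\|^2$. For $\psi=f$, the oscillation bound and (4) give $C(k/n)\|f'\|^2/k^2$. Hence $E\|D_k\|^2\le C(k/n)\omega(1/k)^2$, which completes the proof. ∎

**Corollary 2.** *As $n\to\infty$,*

$$\max_{k\le n}|R(k)-b(k)-\sigma^2k/n|\to0 .$$

*Hence $R(k_n)\to0$ if and only if $b(k_n)+\sigma^2k_n/n\to0$. If $\sigma^2>0$ and $b(k)>0$ for every $k$, this is equivalent to $k_n\to\infty$ and $k_n/n\to0$.*

**Proof**

By (2) and (3), also $b(k)\le C\omega(1/k)^2$. So $EB(k)$, $b(k)$ and $e_{n,k}$ are uniformly small for large $k$. For fixed $k$ we have $t_j\to j/k$ almost surely, and $EB(k)\to b(k)$ by bounded convergence. ∎

This confirms the criterion expected in [1]. The only possible exceptions are noiseless models and step functions which jump only at rational percentiles.

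## 4 On the Optimal Number of Intervals

Let $N=\lfloor n/\log^2n\rfloor$ and $\mathrm{RSS}(k)=P_n(Y-\hat g_k)^2$. We choose

$$\hat k\in\arg\min_{1\le k\le N}\Big\{\mathrm{RSS}(k)+\frac{2k}n\,\mathrm{RSS}(N)\Big\}. \tag{6}$$

Penalties proportional to $k$ can fail for heteroscedastic data [11]. Here the cells have nearly equal probabilities, so the formula for the ideal penalty in [11] suggests that only the average variance $\sigma^2$ should matter. We measure remainders against the rate

$$r_n=\min_{1\le k\le N}\{\omega(1/k)^2+k/n\}.$$

### 4.1 A Maximal Inequality

With only two moments, Chebyshev's inequality and a union bound cannot control all $N$ partitions. Bounding the noise over arbitrary partitions is too crude as well, since it costs a factor $\log\log n$ [15]. The following inequality has no such loss.

Let $\mathcal D_\ell$ be the family of dyadic subintervals of $(0,1]$ of length $2^{-\ell}$. For $\xi=\xi(U,Y)$, with $I$ ranging over intervals, put

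$$\Omega_\xi(J)=\sup_{I\subset J}\sqrt n\,|(P_n-P)(\xi1_{U\in I})|,\qquad S(\xi)^2=\sup_{\ell\ge0}\sum_{J\in\mathcal D_\ell}\Omega_\xi(J)^2 .$$

**Lemma 3.** *There is an absolute constant $C$ such that $ES(\xi)^2\le CE\xi^2$ for every $n$.*

**Proof**

The variable $S(\xi)$ is the supremum of $\sqrt n|(P_n-P)(\xi\psi)|$ over the functions $\psi=\sum_{J\in\mathcal D_\ell}c_J1_{I_J}$, with $\ell\ge0$, $I_J\subset J$ and $\sum c_J^2\le1$. A countable subfamily suffices. By symmetrization [16, Lemma 2.3.1], at the cost of a factor 4 we may replace $\Omega_\xi(J)$ by

$$\Omega(J)=\sup_{I\subset J}\Big|\sum_{U_i\in I}s_i\xi_i/\sqrt n\Big|,$$

where the $s_i$ are independent random signs.

Condition on the sample and set $\mu(J)=P_n(\xi^21_{U\in J})$. By homogeneity, it is enough to obtain an absolute bound when $\mu((0,1])=1$. The inequalities of Doob and Khintchine give

$$E\Omega(J)^2\le16\mu(J),\qquad E\Omega(J)^4\le C\mu(J)^2 .$$

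We now group the intervals by mass, a familiar device in dyadic stopping-time arguments. Say that a dyadic interval $J$ has class $p\ge0$ if $2^{-p-1}<\mu(J)\le2^{-p}$. Let $\mathcal T_p$ be the family of maximal intervals of class $p$. These intervals are disjoint.

An interval $T\in\mathcal T_p$ cannot contain two disjoint intervals of class $p$. So those which it contains form a chain, whose generations fill a range $\alpha_T\le\ell<\beta_T\le\infty$. Call $T$ active at these generations. The intervals $J\in\mathcal D_\ell$ of positive mass correspond one to one with the intervals $T$ active at $\ell$, and $\Omega(J)\le\Omega(T)$, $\mu(T)\le2\mu(J)$. With $W_T=\Omega(T)^2-E\Omega(T)^2$, we obtain

$$\sum_{J\in\mathcal D_\ell}\Omega(J)^2\le32+\sum_{p\ge0}\Big(\sum_{T\in\mathcal T_p:\,\alpha_T\le\ell}W_T-\sum_{T\in\mathcal T_p:\,\beta_T\le\ell}W_T\Big).$$

For fixed $p$, the $W_T$ are independent and centered. Each inner sum is a partial sum in an order which does not depend on the signs. By Doob's inequality, the supremum over $\ell$ of its modulus has expectation at most

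$$C\Big(\sum_{T\in\mathcal T_p}\mu(T)^2\Big)^{1/2}\le C2^{-p/2}.$$

Summing over $p$ proves the lemma. ∎

To pass to the sample cells, put $\eta=(\log n)^{-1/4}$ and define the event

$$G=\big\{\,|P_n(I)-|I||\le\eta\max(|I|,1/N)\text{ for every interval }I\subset[0,1]\,\big\}.$$

Apply Bernstein's inequality to the intervals with endpoints in $n^{-1}\mathbb Z$, and approximate the other intervals by these. This gives $\Pr(G^c)\le Cn^2\exp(-c\log^{3/2}n)=O(n^{-2})$. On $G$, uniformly in $j\le k\le N$,

$$k|A_j|\to1,\qquad kP_n(A_j)\to1 . \tag{7}$$

In particular, $\|\psi\|_n=(1+o(1))\|\psi\|$ uniformly over the step functions on these cells.

**Lemma 4.** *Let $n$ be large, let $G$ hold, and let $k\le q\le N$. Let $\varphi,\psi$ be possibly random functions, absolutely continuous on each of the $k$ cells. Put $[\varphi]_q=\|\varphi\|+\|\varphi'\|/q$, with the derivative taken within the cells. Then*

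$$|(P_n-P)(\xi\varphi)|\le CS(\xi)\sqrt{q/n}\,[\varphi]_q, \tag{8}$$

$$|(P_n-P)(\varphi\psi)|\le C\eta\,[\varphi]_N[\psi]_N. \tag{9}$$

**Proof**

By (7), we can cut the cells into pieces $I$ with lengths in $[1/(2q),1/q]$. For a finite signed measure $\nu$, integration by parts gives

$$\Big|\int_I\varphi\,d\nu\Big|\le\sup_{I'\subset I}|\nu(I')|\Big(\frac1{|I|}\int_I|\varphi|+2\int_I|\varphi'|\Big). \tag{10}$$

Choose $\ell$ with $1/q\le2^{-\ell}<2/q$. Each piece meets at most two members of $\mathcal D_\ell$, and each member meets at most six pieces. Hence $\sum_I\Omega_\xi(I)^2\le12S(\xi)^2$. Now (8) follows from (10) and the Cauchy–Schwarz inequality.

For (9), apply (10) to $\varphi\psi$, with $q=N$ and $\nu=P_n-P$. On $G$ the supremum in (10) is then at most $\eta/N$. ∎

If $E(\xi|U)=0$, then $\|M_k\xi\|_n^2=(P_n-P)(\xi M_k\xi)$. So (8) gives, on $G$ and for all $k\le N$,

$$\|M_k\xi\|_n\le CS(\xi)\sqrt{k/n}. \tag{11}$$

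### 4.2 The Main Result

We can now expand the realized error for all candidate values of $k$ at once.

**Proposition 5.** *Assume that $EY^2<\infty$, that $\sigma^2>0$, and that $E(Y|X)$ is not constant. Then*

$$\max_{k\le N}\frac{|L(k)-B(k)-\sigma^2k/n|}{B(k)+k/n+r_n}\to0\quad\text{in probability}. \tag{12}$$

*Moreover, $\min_{k\le N}L(k)=O_P(r_n)$, and the rule (6) satisfies*

$$L(\hat k)=\min_{k\le N}L(k)+o_P(r_n). \tag{13}$$

**Proof**

We work on $G$. Put $w_k=k/n+r_n$ and $\Lambda_k=B(k)+w_k$. We write $x_k=o^*(y_k)$ if $\max_{k\le N}|x_k|/y_k=o_P(1)$, and define $O^*$ in the same way. Clearly $r_n\to0$. Since $\omega(1/k)>0$ for every $k$, also $nr_n\to\infty$. Therefore

$$\sum_{k\ge1}(nw_k)^{-2}\le(nr_n)^{-1}\to0 . \tag{14}$$

Let $k_0$ attain the minimum in $r_n$, and write $g=f+h$ as in (2) with $\delta=1/k_0$. Then

$$\|h\|+\|f'\|/k_0\le C\sqrt{r_n},\qquad k_0/n\le r_n .$$

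The function $h$ is not random, so $S(h)=o_P(1)$ by Lemma 3. For each $k$ set $q=\max(k,k_0)$. We have

$$q/n\le w_k,\qquad [H_kg-f]_N\le[H_kg-f]_q\le C\Lambda_k^{1/2}. \tag{15}$$

*i) The noise.* For $K>0$, split $\varepsilon=\varepsilon_b+\varepsilon_s$, where

$$\varepsilon_b=\varepsilon1_{|\varepsilon|\le K}-E(\varepsilon1_{|\varepsilon|\le K}|U).$$

Both parts are centered given $U$. The first is bounded, and $\tau^2=E\varepsilon_s^2\to0$ as $K\to\infty$.

Put $Z_j=\sqrt nP_n(\varepsilon_b1_{A_j})$. By (7), $\|M_k\varepsilon_b\|_n^2=(1+o(1))(k/n)\sum_jZ_j^2$. Given the $U_i$, the $Z_j$ are independent, with eighth moments at most $C_Kk^{-4}$. So $\sum_jZ_j^2$ has conditional fourth central moment at most $C_Kk^{-2}$. Its conditional mean does not depend on $k$, and tends to $E\varepsilon_b^2$ by the law of large numbers.

Since $(k/(nw_k))^4k^{-2}\le(nw_k)^{-2}$, Markov's inequality and (14) give

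$$\|M_k\varepsilon_b\|_n^2=(k/n)E\varepsilon_b^2+o^*(w_k).$$

Together with (11), this yields

$$\max_{k\le N}w_k^{-1/2}\big|\|M_k\varepsilon\|_n-\sigma\sqrt{k/n}\big|\le o_P(1)+\tau+CS(\varepsilon_s).$$

By Lemma 3, $ES(\varepsilon_s)^2\le C\tau^2$ for all $n$. Letting $n\to\infty$ and then $K\to\infty$, we conclude that

$$\|M_k\varepsilon\|_n^2=\sigma^2k/n+o^*(w_k). \tag{16}$$

By (7), the same holds for $\|M_k\varepsilon\|^2$.

*ii) The regression function.* Since $D_k$ is constant on the cells,

$$\|D_k\|_n^2=(P_n-P)\{D_k(g-H_kg)\}=(P_n-P)(hD_k)+(P_n-P)\{D_k(f-H_kg)\}.$$

Lemma 4 and (15) give

$$\|D_k\|\le CS(h)\sqrt{k/n}+C\eta\Lambda_k^{1/2}=o^*(\Lambda_k^{1/2}).$$

With (1) and (16), this proves (12).

*iii) The residuals.* Put $\xi=\varepsilon+h(U)$, $\chi_k=M_kg-f$ and $\varphi_k=\chi_k+M_k\varepsilon$, so that $Y-\hat g_k=\xi-\varphi_k$. By (15) and the previous steps, $[\chi_k]_q$ and $[\varphi_k]_q$ are $O^*(\Lambda_k^{1/2})$. As $P(Y-\hat g_k)^2=\sigma^2+L(k)$, we have

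$$\mathrm{RSS}(k)=c_n+L(k)-2(P_n-P)(\xi\varphi_k)+(P_n-P)\varphi_k^2,$$

where $c_n=\sigma^2+(P_n-P)\xi^2$ does not depend on $k$. The last term is $o^*(\Lambda_k)$ by (9). Furthermore,

$$(P_n-P)(\xi\varphi_k)=\|M_k\varepsilon\|_n^2+(P_n-P)(h\varphi_k)+P_n(\varepsilon_s\chi_k)+P_n(\varepsilon_b\chi_k).$$

By (8) and (15), the second term on the right is $o^*(\Lambda_k)$. For the same reason the third is $S(\varepsilon_s)O^*(\Lambda_k)$, where the $O^*$ bound does not involve $K$.

For the fourth term, observe that $\chi_k$ depends only on the $U_i$. Hence

$$E\Big[\Big(\frac{P_n(\varepsilon_b\chi_k)}{\|\chi_k\|_n^2+w_k}\Big)^4\,\Big|\,U_1,\dots,U_n\Big]\le\frac{C_K\|\chi_k\|_n^4}{n^2(\|\chi_k\|_n^2+w_k)^4}\le\frac{C_K}{(nw_k)^2}.$$

By (9), $\|\chi_k\|_n^2=O^*(\Lambda_k)$. So (14) shows that the fourth term is $o^*(\Lambda_k)$. Letting $K\to\infty$ as before and using (16), we obtain

$$\mathrm{RSS}(k)=c_n+L(k)-2\sigma^2k/n+o^*(\Lambda_k). \tag{17}$$

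*iv) The selected value.* By (3) and (7), $B(k)\le Cr_n$ for $k_0\le k\le N$. Thus (12) gives $L(k_0)=O_P(r_n)$ and $L(N)=o_P(1)$. Since $\|h\|\to0$, the law of large numbers gives $c_n\to\sigma^2$ in probability. By (17), $\mathrm{RSS}(N)\to\sigma^2$ in probability.

The criterion in (6) therefore equals $c_n+L(k)+o^*(\Lambda_k)$. Because $\sigma^2>0$, (12) implies $\Lambda_k=O^*(L(k)+r_n)$. Comparing $\hat k$ with a minimizer of $L$, we get

$$0\le L(\hat k)-\min_{k\le N}L(k)\le o_P(1)\{L(\hat k)+r_n\}.$$

The minimum is at most $L(k_0)=O_P(r_n)$, and (13) follows. ∎

### 4.3 Efficiency and Sharpness

We first check that the values $k>N$ are irrelevant whenever a polynomial rate is attainable.

**Lemma 6.** *If $\sigma^2>0$, then $\min_{N<k\le n}L(k)>(\log n)^{-8}$ with probability tending to one.*

**Proof**

Let the $Y_i'$ be conditionally independent copies of the $Y_i$, given the $U_i$. Choose $\delta>0$ so small that $\pi(u)=\Pr(|Y-Y'|\ge\delta\,|\,U=u)$ is at least $\delta$ on a set of measure greater than $2\delta$.

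A given spacing of the $U_i$ is shorter than $1/(n\log n)$ with probability at most $1/\log n$. So, with probability tending to one, at least $\delta n$ observations have $\pi(U_i)\ge\delta$ and a left spacing of at least $1/(n\log n)$. Fix such values of the $U_i$.

For $k>N$, each cell has at most $m=2\log^2n$ observations. Hence at least $\delta n/m$ cells contain one of the observations above. By symmetry, in each of these cells $|\sum(Y_i-Y_i')|\ge\delta$ with probability at least $\delta/2$, independently across the cells. By Chernoff's bound, except with probability $e^{-cn/m}$,

$$\|M_k(Y-Y')\|^2\ge\frac{\delta^2n}{4m}\cdot\frac1{n\log n}\cdot\frac{\delta^2}{m^2}>4(\log n)^{-8}$$

for large $n$. In this case the two conditionally independent errors cannot both be at most $(\log n)^{-8}$. Thus $L(k)\le(\log n)^{-8}$ has conditional probability at most $e^{-cn/(2m)}$, and we sum over $k$. ∎

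**Corollary 7.** *Let $\sigma^2>0$. Suppose that $c\delta^s\le\omega(\delta)\le C\delta^s$ on $(0,1]$, for some $s\in(0,1]$ with $s\ne1/2$. Then $L(\hat k)=O_P(n^{-2s/(2s+1)})$ and*

$$L(\hat k)\Big/\min_{1\le k\le n}L(k)\to1\quad\text{in probability}.$$

**Proof**

On $G$, for $k\le N$, all the cells are longer than $\delta=1/(2k)$. Let $V$ be the sum of the squared jumps of $H_kg$. For $t\le\delta$, the modulus of continuity of $H_kg$ at $t$ is exactly $\sqrt{tV}$. Hence $|\omega(t)-\sqrt{tV}|\le2\sqrt{B(k)}$. Taking $t=\delta$ and $t=\lambda\delta$, with $0<\lambda<1$, we eliminate $V$:

$$|\omega(\lambda\delta)-\sqrt\lambda\,\omega(\delta)|\le4\sqrt{B(k)} .$$

Since $s\ne1/2$, a small fixed $\lambda$ makes the left side at least $c\delta^s$. Thus $B(k)+k/n\ge cr_n$ for all $k\le N$, and $r_n$ has order $n^{-2s/(2s+1)}$. Proposition 5 and Lemma 6 give the result. ∎

The exponent $1/2$, which corresponds to a jump, is a real exception. It also shows that the remainder in (13) is sharp. We use Le Cam's two-point method along a sequence of scales, in the spirit of the individual lower bounds of [4, Ch. 3].

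**Proposition 8.** *Let $\tilde g_n$ be any estimators of $g$, and let $0<a_n\to0$. There is a distribution with $X$ uniform, $g=1_{(\theta,1]}$, $\sigma^2=2$ and $r_n$ of order $n^{-1/2}$ such that, along a subsequence,*

$$\min_{k\le N}L(k)=O_P(n^{-3/5}),\qquad \Pr\big(\|\tilde g_n-g\|^2\ge a_nn^{-1/2}\big)\ge1/5 .$$

**Proof**

We construct a model $Y=1_{U>\theta}+\sqrt{v(U)}\,Z$, with $Z$ standard normal and independent of $U$.

Start from $J_0=[1/4,3/4]$. Given $J_{p-1}$, take a quadratic irrational $x_p$ in its interior. There is $\gamma_p>0$ such that $|x_p-j/k|\ge\gamma_p/k^2$ for all fractions $j/k$. Choose $n=n_p\ge100$, larger than the previous choices, so that $d=(2^{-p}/n)^{1/2}$ satisfies

$$I_p=[x_p,x_p+d]\subset J_{p-1},\qquad d\ge\max(16a_nn^{-1/2},100n^{-2}),\qquad \gamma_p\ge n^{-1/20}.$$

Put $v_p=1+\sum_{i\le p}2^{-i}1_{I_i}/|I_i|$.

Consider the two models with variance function $v_p$ and with the jump at $x_p+d/4$ or at $x_p+3d/4$. The Kullback–Leibler divergence between their samples is at most $n2^pd^2/4=1/4$. By Pinsker's inequality, their total variation distance is at most $1/2$. The regression functions are at distance $\sqrt{d/2}$. So in one of the two models, whose jump we call $\theta_p$, the distance from $\tilde g_n$ to the regression function is at least $\sqrt{d/8}$ with probability at least $1/4$. Set $J_p=[\theta_p,\theta_p+n^{-2}]\subset I_p$.

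Let $\theta$ be the common point of the $J_p$, and let $v=\lim v_p$. Then $\int v=2$. Also $\omega(\delta)^2=\delta$ for $\delta\le1/4$, so $r_n$ has order $n^{-1/2}$. The final model agrees with the one chosen at stage $p$ unless $U\in J_p$. At $n=n_p$, passing to the final model thus changes probabilities by at most $1/n$, and changes the regression function by at most $1/n\le\sqrt d/10$ in norm. Hence $\|\tilde g_n-g\|^2\ge d/16$ with probability at least $1/5$.

For the upper bound, let $n=n_p$ and $\hat\theta=P_n([0,\theta])=x_p+O_P(n^{-1/2})$. By Dirichlet's approximation theorem, there are $k\le n^{2/5}$ and $j$ with $|\hat\theta-j/k|\le n^{-2/5}/k$. If $k<n^{1/5}$, then

$$n^{-1/20}\le k^2|x_p-j/k|\le n^{-1/5}+n^{2/5}|\hat\theta-x_p|,$$

and the probability of this tends to zero. Otherwise $|\hat\theta-j/k|\le n^{-3/5}$. On $G$, the interval between $\theta$ and $t_j$ then has length and empirical measure $O(n^{-3/5})$. With $\psi=1_{(t_j,1]}$, we have

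$$\hat g_k-g=M_k(g-\psi)+(\psi-g)+M_k\varepsilon .$$

By (7), (11) and Lemma 3, each term has squared norm $O_P(n^{-3/5})$. ∎

Since $a_n$ may tend to zero arbitrarily slowly, no estimator satisfies (13) for all these distributions with a remainder $O_P(a_nr_n)$, for any prescribed $a_n\to0$.

### 4.4 The Gaussian Case

We now return to the model of [1], with the sample percentiles. Define

$$\kappa=1+\sum_{j\ge1}\{1-j(j+1)\log^2(1+1/j)\}\approx1.08 .$$

**Proposition 9.** *Let $(X,Y)$ be Gaussian, with unit variances and $0<|\rho|<1$. Whenever $k\to\infty$ with $k\le n$,*

$$R(k)\sim\Psi(k):=\frac{\kappa\rho^2}{k\log k}+(1-\rho^2)\frac kn . \tag{18}$$

*The minimizer and the minimum of $R$ over $1\le k\le n$ are asymptotic, respectively, to*

$$k^*=\sqrt{\frac{2\kappa\rho^2}{1-\rho^2}\,\frac n{\log n}},\qquad R^*=2\sqrt{\frac{2\kappa\rho^2(1-\rho^2)}{n\log n}} .$$

*The ratios $\hat k/k^*$, $L(\hat k)/R^*$ and $\min_{k\le n}L(k)/R^*$ tend to one in probability.*

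**Proof**

Here $\sigma^2=1-\rho^2$ and $g=EY+\rho Q$, where $Q$ is the standard normal quantile function. By Mills' ratio,

$$Q'(u)\sim\frac1{u\sqrt{2\log(1/u)}}\quad(u\to0),\qquad Q'(u)\le\frac C{u\sqrt{\log(1/u)}}\quad(u\le2/3). \tag{19}$$

For small $t$, the increment $Q(u+t)-Q(u)$ is at most $C\log(1+t/u)/\sqrt{\log(1/t)}$ if $u\le\sqrt t$. It is at most $Ct/u$ if $\sqrt t<u\le1/2$. Integrating and using symmetry, we get $\omega(\delta)^2\le C\delta/\log(1/\delta)$ for small $\delta$. In particular, $r_n\le CR^*$.

Now let $k\to\infty$ along any partitions with $\max_j|k|A_j|-1|\to0$. By (19),

$$\sqrt{2\log k}\,\{Q(x/k)-Q(1/k)\}\to\log x,$$

with domination by $C|\log x|$ on bounded ranges of $x$. So, for fixed $j$,

$$2k\log k\int_{A_j}(Q-H_kQ)^2\to\mathrm{Var}\,\log(j-1+U).$$

Direct integration shows that this variance is $1$ for $j=1$, and $1-j(j-1)\log^2\{j/(j-1)\}$ for $j\ge2$. The sum over $j$ is $\kappa$.

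For $2\le j\le(k+1)/2$, the integral is at most $|A_j|^3\sup_{A_j}Q'^2$. This is at most $C/(j^2k\log k)$ if $j\le\sqrt k$, and at most $C/(j^2k)$ otherwise. The terms with $j>\sqrt k$ contribute $O(k^{-3/2})$ in total. By dominated convergence and the symmetry of the two tails,

$$B(k)\sim\kappa\rho^2/(k\log k). \tag{20}$$

For $k\le N$, (18) follows from (7), (20) and Proposition 1, because $B(k)\le1$ and $\Pr(G^c)=O(n^{-2})$. For $k>N$, it follows from $EB(k)\le C/k=o(k/n)$.

If $\Psi(k)=O(R^*)$, then $\log k\sim\frac12\log n$, and therefore

$$\Psi(k)/R^*\sim\tfrac12\,(k/k^*+k^*/k).$$

Bounded values of $k$ cannot be optimal, since $B(k)\to b(k)>0$. This identifies the minimizer and the minimum of $R$.

Finally, fix $\gamma>0$. By (12), (20) and $r_n\le CR^*$, there is $k_1$ such that, with probability tending to one, $|L(k)/\Psi(k)-1|\le\gamma$ for all $k_1\le k\le N$. The remaining claims follow from (13) and Lemma 6. ∎

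The variance term in (18) is $(1-\rho^2)k/n$, while the formula in [1] has the leading term $k/n$. The reason is that the computation in [1] divides each cell total by the expected count, rather than by the observed count.

**Example**

In the Gaussian model, let $k\sim n^a$ with $0<a<1$. Then $\Psi(k)/R^*$ has order

$$n^{1/2-a}(\log n)^{-1/2}+n^{a-1/2}(\log n)^{1/2},$$

which tends to infinity for every $a$. The rule of thumb of [1] gives $k=(1+o_P(1))n^a$ with $a=|\rho|^{2/3}$. So its error, relative to the optimum, diverges for every $0<|\rho|<1$. At $\rho=0.7$ its error has order about $n^{-0.21}$, against $(n\log n)^{-1/2}$ for the rule (6).

Next, let $(X,Y)$ be a Student's t vector with $\nu>2$ degrees of freedom and $0<|\rho|<1$. Then $|g'(u)|$ has order $\min(u,1-u)^{-1-1/\nu}$, so $\omega(\delta)$ has order $\delta^{1/2-1/\nu}$. By Corollary 7, the rule (6) is asymptotically as good as the best $k\le n$, and its error is $O_P(n^{-(\nu-2)/(2\nu-2)})$. Here the conditional variance is unbounded, and $EY^4=\infty$ when $\nu\le4$.

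## 5 Conclusion

The decomposition of the MSE in [1] extends to the sample percentiles and to every distribution with $EY^2<\infty$. If there is noise and the regression function is not constant, Mallows' rule matches the best $k\le n/\log^2n$ up to $o_P(r_n)$, and this remainder cannot be improved in general. The ratio to the best error over all $k\le n$ tends to one under the hypothesis of Corollary 7, which covers the Student's t models above, and in the Gaussian model. Our results for the selected $k$ hold in probability; we do not claim the corresponding statements for $EL(\hat k)$.
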